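\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Dynamic Kernel Density Estimation Without Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a kernel $f$ and points $x_1,\dots,x_n\in\R^d$, kernel density estimation (KDE) asks for the value $\frac1n\sum_i f(x_i,q)$ at a query $q$. Sampling answers a query of density $\mu$ in time about $1/\mu$. The known faster data structures in high dimension are randomized, and their analyses assume that the data do not depend on their random choices. We show that randomness is not needed. We give a deterministic, fully dynamic data structure for the Gaussian kernel that returns a $(1\pm\epsilon)$-approximation at every query of density at least $\mu$. Its worst-case update and query times are $\mu^{-0.708}$, up to a factor quasi-polynomial in $d$, $1/\epsilon$ and $\log n$. Either exponent can be made arbitrarily small while the other stays finite. The same bounds hold for all radial kernels that are positive definite in every dimension. For such kernels with polynomial decay, both exponents can be made arbitrarily small at once. The construction combines sparse positive features with data-dependent recentering, and it is made explicit by a sum-product estimate.
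\end{abstract}

\section{Introduction}

The kernel density of a dataset $X\subset\R^d$ at a point $q$ is
\[
f^*_{\mathsf{KDE}}(q):=\frac1{|X|}\sum_{x\in X}f(x,q).
\]
If it is at least $\mu$, a random sample of $O(\epsilon^{-2}/\mu)$ points estimates it within a factor $1\pm\epsilon$. For the Gaussian kernel, locality sensitive hashing (LSH) lowers the exponent of $1/\mu$ to $1/2$ \cite{cs17}, and further to $1/4$ and $0.173$ \cite{ckns20}.

Inside a learning algorithm, the data change, and each operation may depend on earlier answers. Liang, Song, Xu, Yin and Zhuo \cite{lsxyz22} asked for a KDE data structure that is fast and accurate in this setting. They added updates to the exponent-$1/4$ structure of \cite{ckns20} and handled adaptive queries by a union bound over a net. That argument fixes the dataset before the random choices are made. It does not cover an adversary who learns which points were sampled and deletes them, or who inserts distant points that collide with a query.

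A deterministic data structure with worst-case time bounds would settle the question for all adversaries. However, to our knowledge no deterministic method with query time $o(1/\mu)$ was known in high dimension, even for a static dataset. Randomness plays two roles in the existing methods: it makes a small sample represent the data, and it keeps distant points out of the query's buckets. In this paper we remove both.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. Datasets are multisets. An expectation over a finite set refers to the uniform distribution. We write $a=e^{\pm\delta}b$ for $e^{-\delta}b\le a\le e^{\delta}b$. Time is measured on a real RAM with $\exp$, square roots and floors.

\subsection{Related Work}

\paragraph{Efficient Kernel Density Estimation.}
The hashing-based estimators of \cite{cs17,biw19,ckns20} are randomized. So is the structure of \cite{bcis18} for kernels with polynomial decay, whose query time is polylogarithmic in $1/\mu$. Among deterministic methods, the fast Gauss transform \cite{gs91} is exponential in $d$, and polynomial approximation \cite{acss20} needs restrictions on the dimension and diameter. Coresets have size $O((\epsilon\mu)^{-2})$ by herding \cite{cws10}, or $\widetilde O(\sqrt d/(\epsilon\mu))$ by discrepancy \cite{pt20}. At $\mu=1/n$, none of these deterministic bounds improves on a linear scan in general.

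\paragraph{Adaptive Data Structure.}
Randomized dynamic structures for kernel sums appear in \cite{lsxyz22,qrsxz22,lms25}. Adaptive queries can break LSH \cite{kms24}. Near neighbor search with adaptive queries and oblivious updates is studied in \cite{ahko26}. The filters of \cite{a17,w19} have no false negatives, but they control false positives only in expectation. For a sum we need to control both, for every pair of points.

We use several existing ideas. The identity behind our features is that of positive random features \cite{cld21}. Restricting them to windows gives asymmetric spherical filters as in \cite{alrw17}. Removing dense clusters and recentering is due to Andoni and Razenshteyn \cite{ar15}. Sum-product estimates were brought to multi-source extraction by Barak, Impagliazzo and Wigderson \cite{biw06}. Our update schedule follows the logarithmic method \cite{bs80} and the batching technique of \cite{nsw17}.

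\subsection{Problem Formulation}

\begin{definition}[Deterministic dynamic KDE]\label{def:problem}
Fix a kernel $f:\R^d\times\R^d\to[0,1]$, an accuracy $\epsilon\in(0,0.1)$, a threshold $\mu\in(0,1)$ and a bound $n\ge2$ on the size of the dataset. The goal is a deterministic data structure that supports every sequence of the following operations.
\begin{itemize}
\item \textsc{Initialize}$(X)$. Preprocess the dataset $X$.
\item \textsc{Update}. Insert a point into $X$, or delete a point from $X$.
\item \textsc{Query}$(q\in\R^d)$. For nonempty $X$, output $\widetilde f$ with $|\widetilde f-f^*_{\mathsf{KDE}}(q)|\le\epsilon\,(f^*_{\mathsf{KDE}}(q)+\mu)$.
\end{itemize}
\end{definition}

The relative error is thus at most $2\epsilon$ whenever the current density at $q$ is at least $\mu$. We assume no upper bound on the density and no bound on the diameter.

\subsection{Our Result}

Let $\Gamma:=\ln\big(d\ln(3n)\ln(3/\mu)/\epsilon\big)$. For $\zeta>0$, let $\rho(\zeta)$ be the root $\rho>\zeta/2$ of
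\begin{equation}\label{eq:rho}
(2\rho-\zeta)\big((\zeta+1/\zeta)\rho+\zeta\big)=1 .
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Let $f(x,q)=e^{-\|x-q\|^2}$. For all constants $\zeta,\eta>0$ there are a factor $W=\exp(\Gamma^{O(1)})$ and a data structure for Definition~\ref{def:problem} with the following worst-case bounds.
\begin{itemize}
\item \textsc{Initialize} takes time $n\cdot\mu^{-\rho(\zeta)-\eta}\,W$. The space obeys the same bound.
\item \textsc{Update} takes time $\mu^{-\rho(\zeta)-\eta}\,W$.
\item \textsc{Query} takes time $\mu^{-\rho(1/\zeta)-\eta}\,W$.
\end{itemize}
For $\zeta=1$, both exponents are $1/\sqrt2+\eta$.
\end{theorem}

If $\mu=n^{-\Theta(1)}$ and $d/\epsilon\le2^{(\log n)^{o(1)}}$, then $W=n^{o(1)}$. This range includes all polylogarithmic $d$ and $1/\epsilon$. In it, taking $\mu=1/n$ gives operations in time $O(n^{0.71})$. It also gives a deterministic $O(n^{1.71})$-time algorithm for all row sums of a Gaussian kernel matrix, up to relative error $\epsilon$.

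Eq.~\eqref{eq:rho} implies $\rho(\zeta)\le\zeta/2+\min\{\sqrt{\zeta/2},\,1/(2\zeta)\}$. So for every $\gamma\in(0,1/2]$ one can have query exponent $\gamma$ and update exponent $1/\gamma^2$, or the reverse.

By Schoenberg's theorem \cite{s38}, a continuous radial kernel with $f(x,x)=1$ is positive definite in every dimension exactly when it has the form
\begin{equation}\label{eq:mixture}
f(r)=\int e^{-\lambda r^2}\,d\nu(\lambda),\qquad r=\|x-q\|,
\end{equation}
for a probability measure $\nu$ on $[0,\infty)$. We assume access to the quantiles of $\nu$.

\begin{theorem}[General kernels]\label{thm:kernels}
Theorem~\ref{thm:main} holds for every kernel of the form \eqref{eq:mixture}. If moreover $f(2r)\ge2^{-p}f(r)$ for a constant $p$ and all $r\ge0$, then for every $\eta>0$ both \textsc{Update} and \textsc{Query} can be supported in worst-case time $\mu^{-\eta}W$.
\end{theorem}

The first statement covers the exponential and Mat\'ern kernels. The second covers the Cauchy, Student and inverse multiquadric kernels.

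Determinism has a cost in these bounds. The balanced Gaussian exponent is larger than the randomized ones, and $W$ is quasi-polynomial in $d/\epsilon$. The constants are not practical.

\subsection{Technical Overview}

{\bf Positive Features.}
We consume the Gaussian kernel in short steps. One step writes a factor $e^{-b_0\|x-q\|^2}$ as a sparse sum $\sum_g\varphi_g(x)\psi_g(q)$ with nonnegative terms. Each feature $g$ then defines a reweighted KDE instance with a wider kernel. When the whole kernel is consumed, an instance is a single number, its total weight. The data are never sampled.

{\bf The Typical Point Sets the Precision.}
An adversary can always place a distant point in one of the query's features, so a sparse sum has some additive error. We center each instance so that most of its points are nearly orthogonal to any given direction. Most points then lie at a predictable distance from the query. It suffices for the additive error to be below the kernel value at this distance, because the error on farther points can be charged to the majority.

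{\bf Paying for Branching with Weight.}
Let $\omega=(\zeta+1/\zeta)/2$, and consider a step that approximates $e^{\sigma\ip xq}$ on the unit sphere. Pairs with inner product $\alpha\ge0$ are served by their own type of feature. A data point has about $\exp(\sigma(\alpha+\zeta(1-\alpha^2)/2))$ features of this type. We choose the features so that none is overloaded by the current data. The total weight that reaches any query through this type then drops by a factor $\exp(\sigma(1+\omega\alpha^2))$. Once the weight has dropped by about $1/\mu$, the branch is discarded. The largest ratio of the two exponents is $\rho(\zeta)$.

{\bf Explicit Features.}
The feature set must work for all pairs and have size close to that of a random set, since even a quadratic loss would destroy the result. We start with a much larger explicit set. We then repeatedly take a power of it and keep the tuples that solve one polynomial equation over a prime field. An exponential sum estimate shows that this preserves the probabilities of product events up to a small \emph{relative} error.

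{\bf Dynamic Update.}
The analysis survives deletions as long as each centered instance keeps half of its points. We restore this condition by local rebuilding in batches.

\paragraph{Roadmap.}
Section~\ref{sec:preli} gives definitions and cited facts. Section~\ref{sec:technical} states the technical claims. Section~\ref{sec:data} describes the data structure and its running time. Section~\ref{sec:adversary} establishes correctness, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendix.

\section{Preliminary}\label{sec:preli}

Fix $\zeta>0$ and put $\omega=(\zeta+1/\zeta)/2$. Let $\eta\le1/20$ be sufficiently small in terms of $\zeta$. We prove the theorems with $O(\sqrt\eta)$ in place of $\eta$, which is equivalent. By decreasing $\epsilon$ by a constant factor, we may assume that $\Gamma$ exceeds any given constant.

Constants in $O(\cdot)$ depend only on $\zeta$, except that the exponent in $\Gamma^{O(1)}$ may also depend on $\eta$. A quantity is \emph{small} if it is at most $\exp(\Gamma^{O(1)})$. We set
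\[
L=\Gamma^2,\qquad \delta=e^{-\Gamma^{3/2}},\qquad r_0=\lceil3(\omega+3)/\eta\rceil,\qquad \kappa=\eta/r_0 .
\]

\begin{definition}[Shells and spread sets]
Let $R_j=(1+\kappa^4/4)^{j/2}$. The shell $(c,j)$ is $\{x:R_{j-1}<\|x-c\|\le R_j\}$ for $j\ge1$, and the closed unit ball around $c$ for $j=0$. We call $j$ its index. A finite subset $Y$ of this shell is $\tau$-spread if $j=0$, or if for every unit vector $u$ at most $\tau|Y|$ of its points satisfy $\ip{x-c}u>\kappa R_j$.
\end{definition}

We use two known results.

\begin{fact}[Gaussian directions, from \cite{n92}]\label{fac:nisan}
For $D\ge2$ and $\delta_0\in(0,1/2)$, one can compute a multiset $U\subset\R^D$ in time $\exp(O(\log^2(D/\delta_0)))$ with the following property. For all unit vectors $x,y$ and intervals $I,I'$, the probability of $\{\ip ux\in I,\ \ip uy\in I'\}$ for $u\in U$ is within $\delta_0$ of its probability for $u\sim N(0,I_D)$.
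\end{fact}

Indeed, round each Gaussian coordinate to one of $\mathrm{poly}(D/\delta_0)$ equally likely values. A read-once program with $O(\log(D/\delta_0))$ bits of memory tracks both inner products to within $\delta_0/100$, and each Gaussian inner product has density at most $1$. Nisan's generator fools such programs with seed length $O(\log^2(D/\delta_0))$.

\begin{fact}[Multilinear exponential sums \cite{b09}]\label{fac:bourgain}
For every $\gamma\in(0,1/4)$ there are $k\ge2$ and $\gamma'>0$ such that the following holds for all sufficiently large primes $p$. If $A_1,\dots,A_k\subseteq\mathbb F_p$ each have more than $p^\gamma$ elements and $a\in\mathbb F_p\setminus\{0\}$, then
\[
\Big|\sum_{y_1\in A_1,\dots,y_k\in A_k}e^{2\pi\mathrm{i}\,ay_1\cdots y_k/p}\Big|\le p^{-\gamma'}|A_1|\cdots|A_k| .
\]
\end{fact}

\section{Technical Claims}\label{sec:technical}

The first claim gives an explicit sample of $\Omega^m$ that is accurate on product events. These events may have probability as low as $\beta^m$, so its size is nearly optimal.

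\begin{lemma}[Product design]\label{lem:design}
Let $\beta>0$ be sufficiently small in terms of $\eta$, and let $\ln|\Omega|\le\ln^5(1/\beta)$. There are an integer $m\le\ln^{C}(1/\beta)$, where $C=C(\eta)$, and a nonempty set $H\subseteq\Omega^m$ with $|H|\le\beta^{-(1+\eta)m}$, computable in time $|\Omega|^{O(m)}$, with the following property. For all $F_1,\dots,F_m:\Omega\to[0,1]$ with means at least $\beta$,
\begin{equation}\label{eq:design}
\E_{g\in H}\prod_{l=1}^mF_l(g_l)=e^{\pm3m\beta}\prod_{l=1}^m\E F_l .
\end{equation}
With no condition on the means, the left side is at most $2\prod_l\max\{\E F_l,\beta\}$.
\end{lemma}

Let $U$ come from Fact~\ref{fac:nisan} with $D=d+2$ and $\delta_0=e^{-L^2}$. We apply the lemma once, with $\beta=1/\lceil e^{(\omega+3)L}\rceil$ and $\Omega=U\times[1/\beta]$. Then $m\le\Gamma^{O(1)}$, and $|\Omega|^m$ is small. We set
\[
\Lambda=mL,\qquad \tau=e^{-r_0(\omega+2)\Lambda},
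\]
and from now on \emph{spread} means $\tau$-spread.

The features have two modes. The \emph{precise} mode, $\chi=0$, has exponents $\rho_u=\rho(\zeta)$ and $\rho_q=\rho(1/\zeta)$. The \emph{coarse} mode, $\chi=1$, has $\rho_u=\rho_q=0$. It is used only for the second statement of Theorem~\ref{thm:kernels}.

\begin{lemma}[Sparse positive features]\label{lem:features}
Let $0<\sigma\le L$, and let $Y$ be a nonempty multiset of unit vectors in $\R^{d+2}$. Suppose that $\sigma\le\eta L$, or that at most a $\tau$ fraction of the pairs in $Y\times Y$ have inner product above $2\kappa$. In small time per point of $Y$, one can compute a small set $G$, numbers $\gamma_g\ge0$, and functions $\varphi_g,\psi_g\ge0$ for $g\in G$ that can be evaluated in small time. For all unit vectors $x$ and $q$ they satisfy:
\begin{enumerate}
\item[(a)] Accuracy: $\big|\sum_g\varphi_g(x)\psi_g(q)-e^{m\sigma\ip xq}\big|\le\delta\max\{e^{m\sigma\ip xq},\,e^{m\sigma\chi-\eta\Lambda}\}$.
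\item[(b)] Sparsity: both $\sum_{g:\varphi_g(x)\ne0}e^{-\rho_u(m\sigma+\gamma_g)}$ and $\sum_{g:\psi_g(q)\ne0}e^{-\rho_q(m\sigma+\gamma_g)}$ are at most $e^{O(\eta\Lambda)}$.
\item[(c)] Contraction: $\sum_ge^{\gamma_g}\psi_g(q)\sum_{y\in Y}\varphi_g(y)\le e^{O(\eta\Lambda)}|Y|$.
\item[(d)] The nonzero values of each $\varphi_g$ are within a factor $e^\Lambda$ of one another.
\end{enumerate}
\end{lemma}

The last claim is a deterministic form of the cluster removal in \cite{ar15}.

\begin{lemma}[Decomposition]\label{lem:decompose}
There is a small number $K_0$ with the following property. Any set of at most $n$ points in a shell of index $j\le L$ can be partitioned, in small time per point, into at most $K_0$ sets, each spread in its own shell. At most one of these shells has index $j$, and the others have lower index.
\end{lemma}

\section{Our Data Structures}\label{sec:data}

\subsection{Feature Tree Data Structure}

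Let $\lmax=(1+\sqrt\eta)(\ln\frac1{\epsilon\mu}+\Lambda)$. A feature tree has alternating layers of \emph{buckets} and \emph{parts}. Each node $v$ has a set of points with weights $w_x>0$, a remaining exponent $b\in[0,1]$, and a level $\ell(v)\ge0$. It represents the function
\[
S_v(q)=\sum_{x\in v}w_xe^{-b\|x-q\|^2}.
\]
We write $w(v)$ for its total weight. The root is a bucket with unit weights, $b=1$ and level $0$.

{\bf Buckets.}
A bucket of level above $\lmax$ is \emph{discarded} and stores nothing. Any other bucket with $b=0$ is a \emph{leaf} and stores $w(v)$. Each remaining bucket is divided into groups. The root is divided into shells around one of its points. A non-root bucket already lies in the shell of its parent, and is divided according to $\lfloor\log_2w_x\rfloor$. We apply Lemma~\ref{lem:decompose} to each group. The resulting sets are the parts of the bucket. They inherit its weights, exponent and level.

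{\bf Parts.}
Consider a part $v$ with shell $(c,j)$. It prepares separately for the queries in each shell $(c,j')$ with $0\le j'\le L$. Put
\[
R=R_j,\qquad D=R_{j'},\qquad b_0=\min\Big\{b,\frac{\Lambda}{R^2+D^2}\Big\},\qquad \sigma=\frac{2b_0RD}m\le L .
\]
Map points and queries to the unit vectors
\[
\hat x=\Big(\tfrac{x-c}R,\ \sqrt{1-\tfrac{\|x-c\|^2}{R^2}},\ 0\Big),\qquad
\hat q=\Big(\tfrac{q-c}D,\ 0,\ \sqrt{1-\tfrac{\|q-c\|^2}{D^2}}\Big).
\]
Then
\begin{equation}\label{eq:split}
e^{-b_0\|x-q\|^2}=e^{-b_0\|x-c\|^2}\,e^{-b_0\|q-c\|^2}\,e^{m\sigma\ip{\hat x}{\hat q}}.
\end{equation}
The definition of the shells also gives
\begin{equation}\label{eq:thin}
m\sigma\le b_0(R^2+D^2)\le b_0\|x-c\|^2+b_0\|q-c\|^2+\eta\Lambda .
\end{equation}

The vectors $\hat x$ satisfy the hypothesis of Lemma~\ref{lem:features}. If $j=0$, then $m\sigma\le2\sqrt\Lambda\le\eta\Lambda$. If $j\ge1$, the part is spread, and the added coordinate contributes at most $\kappa$ to an inner product.

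For each feature $g$ given by the lemma, $v$ has a child bucket. It contains the points with $\varphi_g(\hat x)\neq0$, and it has
\[
\text{weights } w_xe^{-b_0\|x-c\|^2}\varphi_g(\hat x),\qquad
\text{exponent } b-b_0,\qquad
\text{level } \ell(v)+b_0(R^2+D^2)+\gamma_g .
\]
Empty nodes are not stored. Every step that leaves a positive exponent raises the level by at least $\Lambda$. Hence a path has at most $k_{\max}:=\lmax/\Lambda+1\le2\lmax/\Lambda$ steps, and a loss of $e^{O(\eta\Lambda)}$ per step accumulates to $e^{O(\eta\lmax)}$.

\subsection{Initialize Part of Data Structure}

Let $z=\sqrt{\ln(10/(\epsilon\mu))}$ and $Z=\lceil10d/\epsilon\rceil$. We use $Z$ grids of side $Zz$, the $i$-th shifted by $(iz,\dots,iz)$. The \emph{forest} of a point set has one feature tree for each nonempty cell of each grid. \textsc{Initialize} computes $H$ and builds the forest of $X$.

A cell has diameter $e^{O(\Gamma)}$, and shell indices never increase along a path. So every center used in a tree is within $e^{O(\Gamma)}\le R_{\lfloor L\rfloor}$ of the whole cell, and indices up to $L$ suffice.

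\begin{lemma}[Initialize part of Theorem~\ref{thm:main}]\label{lem:init}
A forest can be built in time and space $\mu^{-\rho_u-O(\sqrt\eta)}\exp(\Gamma^{O(1)})$ per point.
\end{lemma}

\subsection{Update Part of Data Structure}

Let $h=\lceil\log_2n\rceil$. A \emph{version} is a list of forests that partition the dataset. It is obtained from one newly built forest by at most $h$ calls to Algorithm~\ref{alg:update}.

\begin{algorithm}[!ht]
\caption{Update part: one batch}\label{alg:update}
\begin{algorithmic}[1]
\State Send each deleted point to the roots of the trees that contain it
\For{each node that receives deletions, from the top down}
\If{it is a leaf}
\State Subtract the weights of the deleted points
\ElsIf{it is a part and this batch deletes at least $\frac1{2h}$ of its original size}
\State Apply Lemma~\ref{lem:decompose} to its surviving points
\State Replace it by the resulting parts, and build their subtrees
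\Else
\State Remove the points and pass them to the children that contain them
\EndIf
\EndFor
\State Add a new forest for the inserted points
\end{algorithmic}
\end{algorithm}

The original size of a part is its size when it was built. The rule gives the following invariant.
\begin{equation}\label{eq:invariant}
\text{In every version, each part retains at least half of its original points.}
\end{equation}

\begin{lemma}[Update part of Theorem~\ref{thm:main}]\label{lem:update}
A version of the current dataset can be maintained in worst-case time $\mu^{-\rho_u-O(\sqrt\eta)}\exp(\Gamma^{O(1)})$ per update. The space is at most $n$ times this bound.
\end{lemma}

\subsection{Query Part of Data Structure}

\begin{algorithm}[!ht]
\caption{Query part}\label{alg:query}
\begin{algorithmic}[1]
\Procedure{Eval}{bucket $v$, $q$}
\State If $v$ is empty or discarded, \Return $0$
\State If $v$ is a leaf, \Return $w(v)$
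\State $s\gets0$
\For{each part of $v$, with center $c$}
\State Take the features and the value $b_0$ for the shell $(c,j')$ containing $q$
\For{each $g$ with $\psi_g(\hat q)\ne0$}
\State $s\gets s+e^{-b_0\|q-c\|^2}\psi_g(\hat q)\cdot\textsc{Eval}(\text{child }g,\,q)$\label{lin:mult}
\EndFor
\EndFor
\State \Return $s$
\EndProcedure
\Procedure{Query}{$q$}
\State \Return $\frac1{Z|X|}\sum_v\textsc{Eval}(v,q)$, over the roots $v$ whose cells contain $q$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:query} follows the nonzero features of the query and adds up the weights of the leaves it reaches.

\begin{lemma}[Query part of Theorem~\ref{thm:main}]\label{lem:query}
In every version, every query takes time $\mu^{-\rho_q-O(\sqrt\eta)}\exp(\Gamma^{O(1)})$.
\end{lemma}

\section{Robustness to Adversary}\label{sec:adversary}

The next three lemmas hold for every version and every $q\in\R^d$. So it does not matter how the operations were chosen, even by an adversary who reads the whole memory.

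Write $\pi_g=e^{-b_0\|q-c\|^2}\psi_g(\hat q)$ for the multiplier in line~\ref{lin:mult} of Algorithm~\ref{alg:query}. For a visited node $v$, let $\pi(v)$ be the product of the multipliers on the path to $v$.

\begin{lemma}[One step is accurate]\label{lem:step}
In precise mode, let $v$ be a visited part, and let $v_g$ be its children for the shell containing $q$. Then $|\sum_g\pi_gS_{v_g}(q)-S_v(q)|\le5\delta S_v(q)$.
\end{lemma}

\begin{lemma}[Discarded buckets are light]\label{lem:discard}
In either mode, consider a tree whose current point set is $Y$. The sum of $\pi(v)w(v)$ over its visited discarded buckets is at most $\epsilon\mu|Y|/10$.
\end{lemma}

\begin{lemma}[From one step to all queries]\label{lem:all}
In precise mode, \textsc{Query} has error at most $\epsilon(f^*_{\mathsf{KDE}}(q)+\mu)$. In coarse mode, the same bound holds with the additional term
\[
2k_{\max}\delta\cdot\frac{|\{x\in X:\|x-q\|^2\le2\lmax\}|}{|X|}.
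\]
\end{lemma}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:init}, \ref{lem:update}, \ref{lem:query} and~\ref{lem:all} in precise mode. Theorem~\ref{thm:kernels} is derived in Appendix~\ref{app:kernels}.

\section{Conclusion}\label{sec:conclusion}

High-dimensional kernel densities can be maintained deterministically, under arbitrary insertions and deletions, with a polynomially better dependence on $1/\mu$ than random sampling. Two questions remain open. The first is whether deterministic structures can reach the randomized exponents for the Gaussian kernel with update and query time balanced. The second is whether $W$ can be made polynomial in $d/\epsilon$.

\newpage
\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendices~\ref{app:technical}, \ref{app:data} and~\ref{app:correct} prove the lemmas of Sections~\ref{sec:technical}, \ref{sec:data} and~\ref{sec:adversary}, respectively. Appendix~\ref{app:kernels} treats general kernels.

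\section{Technical Claims}\label{app:technical}

\subsection{Product design}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Take $k$ and $\gamma'$ from Fact~\ref{fac:bourgain} with $\gamma=\eta/2$. Put $a_0=\lceil2/\gamma'\rceil$ and $t=ka_0$. Let $P(y_1,\dots,y_t)$ be the sum of $a_0$ products, each of $k$ variables, with no variable used twice.

{\bf One equation.}
Let $f_1,\dots,f_t:\mathbb F_p\to[0,1]$ have sums $s_1,\dots,s_t$, all above $p^{\eta/2}+1$. Each $f_i$ is a convex combination of indicators of sets of size $\lfloor s_i\rfloor$ or $\lceil s_i\rceil$. By multilinearity, Fact~\ref{fac:bourgain} therefore holds for sums weighted by the $f_i$, with $s_i$ in place of $|A_i|$.

Write $\mathbf 1[P=0]=\frac1p\sum_ae^{2\pi\mathrm{i}aP/p}$. For $a\neq0$, the weighted exponential sum factors over the $a_0$ products. Its absolute value is thus at most $p^{-2}\prod_is_i$. Hence
\begin{equation}\label{eq:onestage}
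\sum_{y:P(y)=0}\ \prod_{i=1}^tf_i(y_i)=\Big(1\pm\frac1p\Big)\frac1p\prod_{i=1}^ts_i .
\end{equation}

{\bf Iteration.}
We build sets $H_j\subseteq\Omega^{m_j}$ with $m_j=t^j$, starting from $H_0=\Omega$. We stop as soon as $|H_j|\le\beta^{-(1+\eta)m_j}$. Otherwise we choose a prime $p\in[|H_j|,2|H_j|]$, identify $H_j$ with a subset of $\mathbb F_p$, and set
\[
H_{j+1}=\{y\in H_j^t:P(y)=0\}.
\]
Note that $p>1/\beta$.

Eq.~\eqref{eq:onestage} with $f_i=\mathbf 1_{H_j}$ gives $0<|H_{j+1}|\le|H_j|^{t-1/2}$. So $\ln|H_j|/m_j$ shrinks by a factor $1-\frac1{2t}$ in each round. It starts at most $\ln^5(1/\beta)$, so the process stops within $1+8t\ln\ln(1/\beta)$ rounds. This proves the bound on $m$, and $e^{3m\beta}\le2$ for small $\beta$. Each round is carried out by enumeration.

{\bf Accuracy.}
Suppose that $H_j$ satisfies \eqref{eq:design} with a factor $e^{\pm\delta_j}$, where $e^{\delta_j}\le2$. We may take $\delta_0=0$. A product test on $\Omega^{m_{j+1}}$ is a product of $t$ product tests $f_1,\dots,f_t$ on $\Omega^{m_j}$. Restrict them to $H_j$, and extend them by zero to $\mathbb F_p$. Their sums satisfy
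\[
s_i\ge\tfrac12|H_j|\beta^{m_j}\ge\tfrac12|H_j|^{\eta/(1+\eta)}>p^{\eta/2}+1,
\]
where the first step uses the induction hypothesis, the second holds because the process has not stopped, and the third holds because $|H_j|$ is large.

Divide \eqref{eq:onestage} by the same equation for $f_i=\mathbf 1_{H_j}$. This shows that we may take $\delta_{j+1}=t\delta_j+3\beta$. Hence $\delta_j\le3m_j\beta$, which proves \eqref{eq:design}. For the last assertion, increase each $F_l$ of mean below $\beta$ until its mean is $\beta$.
\end{proof}

\subsection{Sparse positive features}

\begin{proof}[Proof of Lemma~\ref{lem:features}]
Put $\theta=\eta L$, so that $m\theta=\eta\Lambda$.

{\bf Part 1. Construction.}
For $u\in\R^{d+2}$ let
\[
A=\sqrt{\sigma/\zeta}\,\ip ux,\qquad B=\sqrt{\sigma\zeta}\,\ip uq .
\]
The \emph{types} are the integers $i$ with $-3\le i\le\lceil\sigma(1-\chi)/\theta\rceil$. There are at most $1/\eta+5$ of them. Type $i$ has the windows
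\[
I_i=\sigma/\zeta+\sigma\chi+[(i-2)\theta,(i+3)\theta],\qquad
I_i'=\sigma\zeta+\sigma\chi+[i\theta,(i+1)\theta).
\]
Choose $\alpha_i\in[\chi,1]$ so that $\sigma\alpha_i$ is nearest to $\sigma\chi+i\theta$. Then $I_i$ lies within $6\theta$ of $\sigma(1/\zeta+\alpha_i)$, and $I_i'$ lies within $6\theta$ of $\sigma(\zeta+\alpha_i)$.

Let $M_i=\lceil\exp(\sigma(\omega+2\alpha_i-\chi)+15\theta)\rceil$. Since $\sum_iM_i\le1/\beta$, we can give type $i$ to exactly $M_i$ elements of $[1/\beta]$, for all $i$ at once. A symbol $a=(u,y)\in\Omega$ has the type of $y$. For a symbol of type $i$, define
\[
\varphi_a(x)=\frac{e^{A-\sigma/(2\zeta)}}{M_i}\mathbf 1[A\in I_i],\qquad
\psi_a(q)=e^{B-\sigma\zeta/2}\,\mathbf 1[B\in I_i'].
\]
For a symbol with no type, both functions are zero. The position of the windows gives
\begin{equation}\label{eq:cap}
\varphi_a(x)\psi_a(q)\le e^{\sigma\chi-3\theta}.
\end{equation}

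Identify $\Omega$ with a cyclic group. Every translate $H+\xi$, with $\xi\in\Omega^m$, also satisfies Lemma~\ref{lem:design}. We choose $\xi$ in Part 4. Let $G$ consist of the elements of $H+\xi$ whose symbols all have types. For $g\in G$ with types $i_1,\dots,i_m$, put
\[
\varphi_g=\prod_l\varphi_{g_l},\qquad
\psi_g=\frac1{|H|\beta^m}\prod_l\psi_{g_l},\qquad
\gamma_g=\sigma\omega\sum_l\alpha_{i_l}^2 .
\]
Property (d) holds because $I_i$ has length $5\theta\le L$.

{\bf Part 2. Accuracy.}
Let $\alpha=\ip xq$. We have $\E_{a\in\Omega}\varphi_a(x)\psi_a(q)=\beta k_1$, where
\[
k_1=\sum_i\E_{u\in U}\big[e^{A+B-\sigma\omega}\,\mathbf 1[A\in I_i]\,\mathbf 1[B\in I_i']\big].
\]
Each integrand is a nonnegative mixture of the events in Fact~\ref{fac:nisan}, with total mass $e^{O(L)}$. So replacing $U$ by the Gaussian distribution changes $k_1$ by at most $e^{-L^2/2}$.

For Gaussian $u$ we have $\E e^{A+B-\sigma\omega}=e^{\sigma\alpha}$. The windows $I_i'$ are disjoint, so $k_1\le e^{\sigma\alpha}+e^{-L^2/2}$ in all cases. After tilting by $e^{A+B}$, the variables $A$ and $B$ are Gaussian with means $\sigma(1/\zeta+\alpha)$ and $\sigma(\zeta+\alpha)$. Their variances are at most $2\omega L$. Both are within $\theta$ of their means, except with probability at most $4e^{-\eta^2L/(4\omega)}$.

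Suppose that $\sigma\alpha\ge\sigma\chi-2\theta$. When both variables are within $\theta$ of their means, some type has $A\in I_i$ and $B\in I'_i$. Hence
\[
k_1=(1\pm5e^{-\eta^2L/(4\omega)})\,e^{\sigma\alpha}\ge e^{\sigma\chi-3\theta}.
\]
By \eqref{eq:cap}, the function $F(a)=e^{3\theta-\sigma\chi}\varphi_a(x)\psi_a(q)$ takes values in $[0,1]$, and its mean is at least $\beta$. Lemma~\ref{lem:design} gives
\[
\sum_g\varphi_g(x)\psi_g(q)=e^{\pm3m\beta}k_1^m=(1\pm\delta)e^{m\sigma\alpha},
\]
where the last step uses $m\le\Gamma^{O(1)}$ and $L=\Gamma^2$.

Suppose instead that $\sigma\alpha<\sigma\chi-2\theta$. The last assertion of Lemma~\ref{lem:design} bounds the sum by $2(2e^{\sigma\chi-2\theta})^m$. So both the sum and $e^{m\sigma\alpha}$ lie in $[0,\delta e^{m\sigma\chi-\eta\Lambda}]$. This proves (a).

{\bf Part 3. Sparsity.}
Define
\[
p_i=\exp\Big(-\sigma\Big(\frac1{2\zeta}+\alpha_i+\frac{\zeta\alpha_i^2}2\Big)\Big),\qquad
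p_i'=\exp\Big(-\sigma\Big(\frac\zeta2+\alpha_i+\frac{\alpha_i^2}{2\zeta}\Big)\Big).
\]
Apply the Chernoff bound to $A$ with parameter $1+\zeta\alpha_i$, and to $B$ with parameter $1+\alpha_i/\zeta$. With Fact~\ref{fac:nisan}, this gives $\Pr_U[A\in I_i]\le p_ie^{O(\theta)}$ and $\Pr_U[B\in I_i']\le p_i'e^{O(\theta)}$. Direct calculation shows
\begin{align}
M_ip_i&=\exp\big(\sigma(\alpha_i-\chi+\zeta(1-\alpha_i^2)/2)+O(\theta)\big),\label{eq:mp}\\
M_ip_i'&=\exp\big(\sigma(\alpha_i-\chi+(1-\alpha_i^2)/(2\zeta))+O(\theta)\big),\notag\\
M_ip_ip_i'&=\exp\big(-\sigma\chi-\sigma\omega\alpha_i^2+O(\theta)\big).\label{eq:mpp}
\end{align}
The first two quantities are at least $1$. Fix a sequence of types $i_1,\dots,i_m$. By Lemma~\ref{lem:design}, among the features with these types,
\begin{equation}\label{eq:count}
\begin{aligned}
|\{g:\varphi_g(x)\neq0\}|&\le|H|\beta^me^{O(\eta\Lambda)}\prod_lM_{i_l}p_{i_l},\\
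|\{g:\psi_g(q)\neq0\}|&\le|H|\beta^me^{O(\eta\Lambda)}\prod_lM_{i_l}p'_{i_l}.
\end{aligned}
\end{equation}
Both $|H|\beta^m$ and the number of type sequences are at most $e^{O(\eta\Lambda)}$. By \eqref{eq:mp}, the first half of (b) therefore follows from
\[
\alpha-\chi+\zeta(1-\alpha^2)/2\le\rho_u(1+\omega\alpha^2)\qquad\text{for all }\alpha\in[\chi,1].
\]
For $\chi=1$, both sides are zero. For $\chi=0$, the right side minus the left side is
\[
(\rho_u\omega+\zeta/2)\alpha^2-\alpha+(\rho_u-\zeta/2).
\]
This quadratic has discriminant zero by \eqref{eq:rho}, so it is nonnegative. Replacing $\zeta$ by $1/\zeta$ proves the second half of (b).

{\bf Part 4. Contraction.}
For a sequence $g$ of symbols with types $i_1,\dots,i_m$, let $Y_g=\{y\in Y:\prod_l\varphi_{g_l}(y)\neq0\}$ and $P_g=\prod_lp_{i_l}$. Note that $P_g\ge e^{-(\omega+1)m\sigma}$. We claim that, for a sufficiently large $C_0=C_0(\zeta)$, some translate satisfies
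\begin{equation}\label{eq:balanced}
|Y_g|\le e^{(C_0+1)\eta\Lambda}P_g|Y|\qquad\text{for all }g\in G .
\end{equation}
If $\sigma\le\theta$, the right side is at least $|Y|$ and any translate works.

Otherwise, consider $y_1,\dots,y_{r_0}\in Y$ with pairwise inner products at most $2\kappa$. For Gaussian $u$, the sum of their values $A$ has variance at most $(\sigma/\zeta)r_0(1+2\eta)$. If all these values lie in $I_i$, the sum is at least $r_0(\sigma(1/\zeta+\alpha_i)-6\theta)$. This is a halfspace condition on $u$. By the Chernoff bound with parameter $1+\zeta\alpha_i$ and Fact~\ref{fac:nisan}, its probability under $U$ is at most $(p_ie^{C_0\theta})^{r_0}$.

At most an $r_0^2\tau$ fraction of the tuples in $Y^{r_0}$ violate the condition on inner products, and $r_0^2\tau\le P_g^{r_0}$. Given the types, the $m$ directions of a uniform $g\in\Omega^m$ are independent and uniform in $U$. Therefore
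\[
\E\big[(|Y_g|/|Y|)^{r_0}\ \big|\ \text{types of }g\big]\le2\,(e^{C_0\eta\Lambda}P_g)^{r_0}.
\]
By Markov's inequality, a uniform $g$ violates \eqref{eq:balanced} with probability at most $2e^{-r_0\eta\Lambda}$. This is less than $1/|H|$, because $|H|\le e^{2(\omega+3)\Lambda}$. For uniform $\xi$, each element of $H+\xi$ is uniform. A union bound proves the claim. We find such a $\xi$ by trying all $|\Omega|^m$ translates.

For one sequence of types we now obtain
\[
\sum_g\psi_g(q)\sum_{y\in Y}\varphi_g(y)
\le e^{O(\eta\Lambda)}|Y|\prod_l\big(e^{\sigma\chi}M_{i_l}p_{i_l}p'_{i_l}\big)
\le e^{O(\eta\Lambda)}e^{-\gamma_g}|Y|,
\]
where the first step uses \eqref{eq:cap}, \eqref{eq:count} and \eqref{eq:balanced}, and the second uses \eqref{eq:mpp}. Here $\gamma_g$ depends only on the types. Summing over the type sequences proves (c).
\end{proof}

\subsection{Decomposition}

\begin{proof}[Proof of Lemma~\ref{lem:decompose}]
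There is nothing to do if $j=0$. Otherwise let $(c,j)$ be the shell, write $\bar x=(x-c)/R_j$, and put $k=\lceil\log_4(2/\tau^2)\rceil\le\Gamma^{O(1)}$. For the current set $Y$, compute the tensor $T=\E_{x\in Y}\bar x^{\otimes2k}$. Its size $d^{2k}$ is small. From it compute, for each $y\in Y$,
\[
t(y)=\ip T{\bar y^{\otimes2k}}=\E_{x\in Y}\ip{\bar x}{\bar y}^{2k}.
\]

If $Y$ is not spread, some unit vector $u$ has $\ip T{u^{\otimes2k}}>\tau\kappa^{2k}$. Then $\E_yt(y)=\|T\|^2>\tau^2\kappa^{4k}$. So if $t(y)\le\tau^2\kappa^{4k}$ for all $y$, the set is spread, and we output it.

Otherwise fix $y$ with $t(y)>\tau^2\kappa^{4k}$. The points with $|\ip{\bar x}{\bar y}|<\kappa^2/2$ contribute at most $\tau^2\kappa^{4k}/2$ to $t(y)$. So for one choice of sign, at least a $\tau':=\tau^2\kappa^{4k}/4$ fraction of $Y$ satisfies $\pm\ip{\bar x}{\bar y}\ge\kappa^2/2$. These points have $\|\bar x\mp\frac{\kappa^2}2\bar y\|^2\le1-\kappa^4/4$, so they lie in a ball of radius $R_{j-1}$. Remove them, divide them into shells around the center of this ball, and recurse on each shell. Then repeat with the rest of $Y$.

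There are at most $1+(\ln n)/\tau'$ removals, which is a small number. Each creates at most $j$ recursive calls with lower index. The recursion depth is at most $L$, so the number of sets and the time per point are small.
\end{proof}

\section{Our Data Structures}\label{app:data}

\subsection{Initialize part of data structure}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
By \eqref{eq:thin}, passing to child $g$ raises the level by at least $m\sigma+\gamma_g$. A part has at most $L+1$ feature families, and a point lies in at most one part of each bucket. Iterating Lemma~\ref{lem:features}(b), we get for every part $v$ and every $x\in v$
\begin{equation}\label{eq:kraft}
\sum_{v'}e^{-\rho_u(\ell(v')-\ell(v))}\le e^{O(\eta\lmax)},
\end{equation}
where $v'$ ranges over the parts that contain $x$ in the subtree of $v$.

All parts have level at most $\lmax$. So $x$ lies in at most $e^{\rho_u(\lmax-\ell(v))+O(\eta\lmax)}$ parts of this subtree. By Lemmas~\ref{lem:features} and~\ref{lem:decompose}, building a part and dividing its child buckets takes small time per point. Take $\ell(v)=0$ and sum over the $Z$ grids. The lemma follows because $Z$, $1/\epsilon$ and $e^\Lambda$ are small.
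\end{proof}

\subsection{Update part of data structure}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
{\bf Part 1. One batch.}
By \eqref{eq:kraft}, the cost of passing a deletion down is within the stated bound. When a part $v$ is rebuilt, charge the cost to the points that the batch deletes from $v$. By the previous proof, each is charged at most $2h\cdot e^{\rho_u(\lmax-\ell(v))+O(\eta\lmax)}$ times a small factor. Sum this over all parts $v$ containing a given point, using \eqref{eq:kraft} from level $0$. A batch of $s$ updates thus costs at most $sT_u$ in the worst case, where $T_u=\mu^{-\rho_u-O(\sqrt\eta)}\exp(\Gamma^{O(1)})$.

We keep all dictionaries in balanced search trees. These hold the dataset, the cells, the children of a part, and the location of each point in a bucket or version. A batch copies the records that it changes, together with the paths to them \cite{dsst89}. The old version then remains available, at the cost of a small factor in $T_u$.

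{\bf Part 2. Scheduling.}
For $0\le i\le h$ and each multiple $t$ of $2^i$, we compute a version $V_i(t)$ of the dataset after $t$ updates. For $t\le0$ it is the initial forest. For $t>0$, the version $V_h(t)$ is built from scratch.

For $i<h$ and $t>0$, let $t'$ be the largest multiple of $2^{i+1}$ with $t'\le t-2^{i+1}$. We obtain $V_i(t)$ from $V_{i+1}(t')$ by one batch, which holds the net effect of at most $t-t'\le3\cdot2^i$ updates. Every version thus results from at most $h$ batches.

Computing $V_i(t)$ costs $O(2^iT_u)$. We spread this work evenly over updates $t,\dots,t+2^i-1$. Then $V_{i+1}(t')$ is complete before it is needed. The version $V_0(t)$ is complete at the end of update $t$, and it serves the queries. Each update performs $O(hT_u)$ work.

Neither $V_i(t)$ nor any version derived from it is used after update $t+O(2^i)$. So each $i$ needs $O(1)$ reusable memory regions of size $O(2^iT_u)$. The total space is $O(nT_u)$.
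\end{proof}

\subsection{Query part of data structure}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
Let $K=hK_0$, and give a part of shell index $j$ the value $K^j$. Decomposing a set of index $j$ yields parts of total value at most $K^j+K_0K^{j-1}=(1+1/h)K^j$. After the first decomposition and at most $h$ batches, the parts coming from one group have total value at most $(1+1/h)^{h+1}K^j\le4K^j$.

By Lemma~\ref{lem:features}(d), the weights in a child bucket are within a factor $2e^{2\Lambda}$ of one another. So the bucket has at most $4\Lambda$ groups. If its parent has index $j$, its parts have total value at most $16\Lambda K^j$.

Consider the sum of $K^{j(v)}e^{-\rho_q\ell(v)}$ over the visited parts $v$ at a given depth, where $j(v)$ is the shell index of $v$. At the top it is at most $4(L+1)K^L$, which is small. By Lemma~\ref{lem:features}(b) and the previous paragraph, it grows by a factor at most $e^{O(\eta\Lambda)}$ per step. Each term is at least $e^{-\rho_q\lmax}$. Hence the number of visited parts is at most $e^{(\rho_q+O(\eta))\lmax}$ times a small factor.

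Each visited part costs small time, and a query enters at most $(h+1)Z$ trees.
\end{proof}

\section{Correctness}\label{app:correct}

Throughout this section, $s_x=\|x-q\|^2$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $(c,j)$ be the shell of $v$. Put
\[
\bar s=R^2+\|q-c\|^2+\begin{cases}2\kappa RD,&j\ge1,\\ 2RD,&j=0.\end{cases}
\]
If $j=0$, every point has $s_x\le\bar s$. If $j\ge1$, spreadness in the direction $c-q$ shows that at most a $\tau$ fraction of the original points have $s_x>\bar s$. (There are none if $q=c$.) By \eqref{eq:invariant}, at least half of the current points have $s_x\le\bar s$. The weights in $v$ are within a factor $2$ of one another, so
\begin{equation}\label{eq:bulk}
w(v)\,e^{-b\bar s}\le4S_v(q).
\end{equation}

Every $x\in v$ satisfies $b_0\bar s\le b_0\|x-c\|^2+b_0\|q-c\|^2+\eta\Lambda$. Indeed, the excess is at most $(\kappa^4/4+\kappa)\Lambda$ for $j\ge1$, and at most $1+2\sqrt\Lambda$ for $j=0$. Therefore
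\begin{align*}
\Big|\sum_g\pi_gS_{v_g}(q)-S_v(q)\Big|
&\le\delta\sum_{x\in v}w_x\max\{e^{-b_0s_x},e^{-b_0\bar s}\}\,e^{-(b-b_0)s_x}\\
&\le\delta\sum_{x\in v}w_x\max\{e^{-bs_x},e^{-b\bar s}\}\\
&\le5\delta S_v(q),
\end{align*}
where the first step uses \eqref{eq:split} and Lemma~\ref{lem:features}(a) with $\chi=0$, the second follows by considering $s_x\le\bar s$ and $s_x>\bar s$ separately, and the third uses \eqref{eq:bulk}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:discard}]
Let $v$ be a visited part with original point set $Y_0$ and largest current weight $w_{\max}$. Then
\begin{align*}
\sum_ge^{\ell(v_g)-\ell(v)}\pi_g\,w(v_g)
&\le e^{\eta\Lambda}w_{\max}\sum_ge^{\gamma_g}\psi_g(\hat q)\sum_{x\in Y_0}\varphi_g(\hat x)\\
&\le e^{O(\eta\Lambda)}w_{\max}|Y_0|\\
&\le e^{O(\eta\Lambda)}w(v),
\end{align*}
where the first step uses \eqref{eq:thin}, the second uses Lemma~\ref{lem:features}(c), and the third uses \eqref{eq:invariant}.

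Dividing a bucket into parts preserves total weight. So the sum of $e^{\ell(v)}\pi(v)w(v)$ over all visited buckets is at most $e^{O(\eta\lmax)}|Y|$. Discarded buckets have level above $\lmax$. Their total is therefore at most
\[
e^{-(1-O(\eta))\lmax}|Y|\le\epsilon\mu e^{-\Lambda}|Y|\le\epsilon\mu|Y|/10 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
{\bf Grids.}
A point with $\|x-q\|\le z$ is separated from $q$ in at most one grid per coordinate. This is at most an $\epsilon/10$ fraction of the grids. Any other point has $e^{-s_x}\le\epsilon\mu/10$. So restricting to the cells of $q$ and averaging over the grids causes error at most $\frac\epsilon{10}(f^*_{\mathsf{KDE}}(q)+\mu)$.

It remains to analyze one tree, with current point set $Y$ and $S=\sum_{x\in Y}e^{-s_x}$. The bounds below add up over the trees. Note that $k_{\max}\le e^{2\Gamma}$ and $\epsilon\ge e^{-\Gamma}$, so $k_{\max}\delta\le\epsilon/20$.

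{\bf Precise mode.}
Apply Lemma~\ref{lem:step} at each depth in turn. The sum of $\pi(v)S_v(q)$ over the visited leaves and discarded buckets lies between $(1-5\delta)^{k_{\max}}S$ and $(1+5\delta)^{k_{\max}}S$. It is thus within $\epsilon S/2$ of $S$. \textsc{Eval} returns the contribution of the leaves. Since $S_v(q)\le w(v)$, Lemma~\ref{lem:discard} bounds the rest by $\epsilon\mu|Y|/10$.

{\bf Coarse mode.}
By \eqref{eq:split}, \eqref{eq:thin} and Lemma~\ref{lem:features}(a) with $\chi=1$, one step replaces $e^{-b_0s_x}$ by a nonnegative number within $\delta$ of it, for every $x$. By induction on the height, the contribution of $x$ to the sum of $\pi(v)S_v(q)$ over the visited leaves and discarded buckets is within $(1+\delta)^{k_{\max}}-1\le2k_{\max}\delta$ of $e^{-s_x}$.

Along a path that contains $x$, we have $R^2+D^2\ge s_x/2$ at every step. On a path to a leaf, the values $b_0$ sum to $1$. So a point with $s_x>2\lmax$ lies in no visited leaf, and its true contribution is at most $\epsilon\mu/10$. With Lemma~\ref{lem:discard}, the error of \textsc{Eval} is at most
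\[
2k_{\max}\delta\,|\{x\in Y:s_x\le2\lmax\}|+\epsilon\mu|Y|/5.\qedhere
\]
\end{proof}

\section{General Kernels}\label{app:kernels}

\begin{proof}[Proof of Theorem~\ref{thm:kernels}]
Let $\lambda(\cdot)$ be the quantile function of $\nu$, so that $f(r)=\int_0^1e^{-\lambda(u)r^2}du$. Put $u_j=(1+\epsilon)^{-j}$ and $\lambda_j=\lambda(u_j)$. Let $J$ be the first index with $u_J\le\epsilon\mu$. It is small. Define
\[
f_0(r)=\sum_{j=1}^J(u_{j-1}-u_j)\,e^{-\lambda_jr^2}.
\]
The integrand is nonincreasing in $u$, and $u_{j-1}-u_j=(1+\epsilon)(u_j-u_{j+1})$. Hence $f-\epsilon\mu\le f_0\le(1+\epsilon)f$.

Maintain one Gaussian structure for each scaled dataset $\sqrt{\lambda_j}\,X$, and combine the answers with the weights $u_{j-1}-u_j$. In precise mode, the error is $O(\epsilon)(f^*_{\mathsf{KDE}}(q)+\mu)$. Rescaling $\epsilon$ proves the first statement.

For the second, use coarse mode, in which $\rho_u=\rho_q=0$. Consider the additional error term of Lemma~\ref{lem:all}. Apart from the factor $2k_{\max}\delta/|X|$, a point at distance $r$ from $q$ contributes
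\[
\sum_{j:\lambda_jr^2\le2\lmax}(u_{j-1}-u_j)\le e\cdot f_0\big(r/\sqrt{2\lmax}\big)\le2e\,(8\lmax)^{p/2}f(r),
\]
where the second step uses $f_0\le2f$ and $f(2r)\ge2^{-p}f(r)$. Both $k_{\max}$ and $\lmax$ are at most $e^{2\Gamma}$, while $\delta=e^{-\Gamma^{3/2}}$. So for $\Gamma$ sufficiently large in terms of $p$, the additional error is at most $\epsilon f^*_{\mathsf{KDE}}(q)$.
\end{proof}

\end{document}
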